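\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathsf E}
\def\ind{\mathbbm 1}
\def\Fin{F_{\textsc{in}}}
\def\Fout{F_{\textsc{out}}}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cX{\mathcal X}
\def\d{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Rate-Optimal Boundary Detection on High-Dimensional Grids\\ via a Sharp Lattice Point Bound}
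\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider boundary detection from unlabeled noisy intensities observed on a fixed regular grid of $n$ points in $[0,1]^d$. The boundary is the graph of a $\beta$-H\"older function with $\beta>2$ and nondegenerate Hessian. When $d\ge 200/\min\{1,\beta-2\}$, we prove that the minimax symmetric difference risk is of exact order $n^{-2/d}$. This rate is attained by minimizing the hinge-type loss of Kim and Ohn over a finite net, under their separation assumption on the intensities. The main ingredient is a sharp bound for the classical lattice point problem. In the same dimensions, if a convex body $\cB$ has a $\beta$-H\"older smooth boundary with positive Gaussian curvature, then $m\cB$ contains $m^d\,\mathrm{vol}(\cB)+O(m^{d-2})$ integer points. This error term cannot be improved for the ball. We also show that a condition of the form $d\gtrsim1/(\beta-2)$ is necessary for the rate $n^{-2/d}$.
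\end{abstract}

\section{Introduction}

Boundary detection asks for the shape of an unknown region $\Gamma_\star\subset[0,1]^d$, given noisy intensities at finitely many locations $X_1,\dots,X_n$. In the usual statistical formulation the intensities are independent given the locations, with
\begin{equation}\label{eq:model}
Y_i\sim\Fin\,\ind(X_i\in\Gamma_\star)+\Fout\,\ind(X_i\notin\Gamma_\star)
\end{equation}
for two unknown distributions $\Fin$ and $\Fout$. The error of an estimator $\widehat\Gamma_n$ is the volume $\lambda(\widehat\Gamma_n\triangle\Gamma_\star)$ of the symmetric difference.

For random locations and a boundary of H\"older smoothness $\beta$, the minimax rate is $n^{-\beta/(\beta+d-1)}$ \citep{KT,MT}. In the plane, \citet{KO} showed that a neural network trained with a hinge-type loss attains this rate up to a logarithm, with no model for the intensities. Their proof rests on a calibration inequality, which converts excess loss into volume and requires the locations to have a density.

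Their experiments, like digital images in general, use a regular grid. On a grid with spacing $1/m$ and $n=m^d$ points the calibration inequality fails, because a flat boundary can move by almost $1/m$ without meeting a grid point. A curved boundary cuts the grid at varying offsets, so it can be located more precisely \citep{HR98}. Since no randomness is left in the design, the achievable precision is a matter of arithmetic. This leads to the following question:
\begin{quote}
\emph{How accurately does a fixed grid determine a smooth curved boundary, and does the hinge-type loss attain that accuracy?}
\end{quote}

We answer this question in high dimensions. Let the boundary be a graph with smoothness $\beta>2$ and nondegenerate Hessian, and let $d\ge200/\min\{1,\beta-2\}$. We prove that the calibration inequality holds on the grid up to an additive error of order $m^{-2}$. Under the separation assumption of \citet{KO}, it follows that
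\begin{equation}\label{eq:rate}
\inf_{\widehat\Gamma_n}\sup_{\Gamma_\star}\E\,\lambda(\widehat\Gamma_n\triangle\Gamma_\star)\asymp n^{-2/d}.
\end{equation}
Thus curvature improves the accuracy from the grid spacing to its square, and further smoothness brings no further gain. The result holds at every large resolution, with no averaging over the position of the grid.

To obtain \eqref{eq:rate}, one has to count grid points below a curved surface as accurately as is possible for a sphere. We prove such a count. It implies that for $d\ge200$ and every convex body $\cB\subset\R^d$ whose boundary is $C^3$ with positive Gaussian curvature,
\begin{equation}\label{eq:lattice-intro}
|m\cB\cap\Z^d|=m^d\lambda(\cB)+O(m^{d-2}).
\end{equation}
The general bounds obtained since \citet{Hl} lose a positive power of $m$ in every dimension. To our knowledge, \eqref{eq:lattice-intro} was not known for general smooth convex bodies in any dimension.

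Our upper bounds do not cover two- or three-dimensional images, or boundaries with corners. We have not tried to optimize the constant $200$.

Section~\ref{sec:method} describes the estimator and bounds its error at the grid points. Section~\ref{sec:theory} contains the lattice point theorem, the calibration inequality and the minimax rate. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

\paragraph{Statistical boundary detection}
The minimax theory is due to \citet{KT} and \citet{MT}. The former also explain why a regular grid limits the rate to $n^{-1/d}$ when flat boundaries are allowed. Bayesian and Gibbs posterior methods were analyzed by \citet{LG} and \citet{SM}, and the loss of \citet{KO} is a relaxation of the thresholded loss in the latter paper. \citet{HR97,HR98} studied planar grids. They related the accuracy of local linear estimators to the Diophantine properties of the slope and obtained $L_1$ rates that are optimal in their setting up to a logarithm.

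\paragraph{Lattice points in convex bodies}
For smooth bodies with positive curvature, \citet{Hl} proved the error bound $O(m^{d-2+2/(d+1)})$. It was improved by \citet{KN}, \citet{Mu} and \citet{Guo}. The last two papers reach exponents $d-2+\gamma_d$ with $\gamma_d\sim1/d$ as $d\to\infty$; see \citet{IKKN} for a survey. The sharp order $m^{d-2}$ is known for special bodies. For arbitrary ellipsoids it was proved by \citet{BG} when $d\ge9$ and by \citet{Go} when $d\ge5$.

\paragraph{Techniques}
We borrow several ideas. The bound for a quadratic exponential sum in terms of a $2d$-dimensional lattice goes back to \citet{Da} and is central in \citet{Go}. The multiplicative inequality in Lemma~\ref{lem:weyl}, and its use for counting large values, follow \citet{BG}. Local polynomial approximation in coordinates adapted to the slope is familiar from the planar theory \citep{Hu}. The argument for Lemma~\ref{lem:rare} resembles the inhomogeneous transference principle of \citet{BV}. The new steps are to apply the method for quadratic forms inside thin slabs tangent to the surface, and to remove the power loss caused by the skewed lattices that arise there.

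\subsection{Notation}

We set $k:=d-1$ and write points of $\R^d$ as $z=(z',z_d)$ with $z'\in\R^k$. Lebesgue measure in any dimension is $\lambda$. The symbol $|\cdot|$ denotes Euclidean length or cardinality, and $\|\cdot\|$ is the operator norm. We put
\[
e(s):=e^{2\pi is},\qquad \check\zeta(y):=\int\zeta(s)e(sy)\,\d s,\qquad \psi(y):=y-\lfloor y\rfloor-\tfrac12 .
\]
The dual of a lattice $\Lambda$ is $\Lambda^*$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on fixed parameters such as $d$, $\beta$ and $r$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Methodology}\label{sec:method}

\subsection{Design and loss function}

The locations $X_1,\dots,X_n$ enumerate the grid $\{1/m,2/m,\dots,1\}^d$, and the intensities follow \eqref{eq:model}. We write $\lambda_n(A):=n^{-1}|\{i:X_i\in A\}|$. For a threshold $\xi\in\R$ and weights $\kappa,\tau>0$, the loss of \citet{KO} for a decision function $g$ is
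\[
\ell_g(y,x):=\kappa\,(1-g(x))_+\ind(y>\xi)+\tau\,(1+g(x))_+\ind(y\le\xi).
\]
We keep their separation assumption, with a name for the margin.

\begin{assumption}[Loss function]\label{as:loss}
The loss parameters are fixed, and for some $\Delta>0$,
\[
(\kappa+\tau)\Fin(\xi)+\Delta\le\kappa\le(\kappa+\tau)\Fout(\xi)-\Delta .
\]
\end{assumption}

\subsection{The estimator}

For a region $\Gamma$, let $g_\Gamma(x):=2\ind(x\in\Gamma)-1$. Given a finite family $\cN$ of regions, define
\begin{equation}\label{eq:erm}
\widehat\Gamma_n\in\argmin_{\Gamma\in\cN}\sum_{i=1}^n\ell_{g_\Gamma}(Y_i,X_i).
\end{equation}
A standard argument controls the fraction of misclassified grid points.

\begin{proposition}[Error at the grid points]\label{prop:grid}
Under Assumption~\ref{as:loss}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\lambda_n(\widehat\Gamma_n\triangle\Gamma_\star)\le C\Big\{\min_{\Gamma\in\cN}\lambda_n(\Gamma\triangle\Gamma_\star)+\frac{\log(|\cN|/\delta)}{n}\Big\},
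\]
where $C$ depends only on $\kappa$, $\tau$ and $\Delta$.
\end{proposition}

The difficulty is to pass from $\lambda_n$ to $\lambda$.

\section{Theory}\label{sec:theory}

\subsection{Curved boundaries}

Let $I\subset\R^k$ be a closed cube and $p:=\lceil\beta\rceil-1$. The H\"older ball $\cH^\beta(I,r)$ consists of the functions whose partial derivatives of order at most $p$ are bounded by $r$, and whose derivatives of order $p$ are $(\beta-p)$-H\"older with constant $r$. For $\beta>2$, let
\[
\cC(\beta,r):=\Big\{h\in\cH^\beta([0,1]^k,r):\ \tfrac14\le h\le\tfrac34,\ \ \|(\nabla^2h)^{-1}\|\le r\text{ on }[0,1]^k\Big\}.
\]
The Hessian may have any signature. We write $\Gamma_h:=\{x\in[0,1]^d:x_d\le h(x')\}$.

\begin{assumption}[Object region]\label{as:region}
$\Gamma_\star=\Gamma_{h_\star}$ for some $h_\star\in\cC(\beta,r)$.
\end{assumption}

This is the $d$-dimensional version of a single half-space-like piece in \citet{KO}, with a curvature condition added.

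\begin{assumption}[Smoothness and dimension]\label{as:dim}
$\beta>2$ and $d\ge200/\theta$, where $\theta:=\min\{1,\beta-2\}$.
\end{assumption}

We set $\eta:=m^{-2/(2+\theta)}$. On a cube of side $\eta$, a function in the H\"older ball is within $O(m^{-2})$ of a quadratic polynomial.

\subsection{Lattice points below a curved surface}

The column of the grid over $z'/m$ has $\lfloor mh(z'/m)\rfloor$ points in $\Gamma_h$. Our main theorem says that the centered rounding errors of these $m^{d-1}$ columns cancel down to $O(m^{d-2})$, even against a weight that oscillates at scale $\eta$.

\begin{theorem}[Weighted lattice point bound]\label{thm:main}
Suppose that Assumption~\ref{as:dim} holds, and let $m\ge1$ be real. Let $I\subset\R^k$ be a closed cube, and let $h\in\cH^\beta(I,r)$ satisfy $\|(\nabla^2h)^{-1}\|\le r$ on $I$. Let $\phi\in C^\infty(\R^k)$ be supported in $I$, with $|\partial^a\phi|\le C_a\eta^{-|a|}$ for every multi-index $a$. Then
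\[
\Big|\sum_{z'\in\Z^k}\phi(z'/m)\,\psi\big(mh(z'/m)\big)\Big|\le Cm^{d-2},
\]
where $C$ depends only on $d$, $\beta$, $r$, the constants $C_a$ and the side length of $I$.
\end{theorem}

\begin{corollary}[Convex bodies]\label{cor:convex}
Suppose that Assumption~\ref{as:dim} holds. Let $\cB\subset\R^d$ be a convex body whose boundary is locally a graph of H\"older smoothness $\beta$ and has positive Gaussian curvature everywhere. Then for all real $m\ge1$,
\[
\sup_{a\in\R^d}\Big|\,|(m\cB+a)\cap\Z^d|-m^d\lambda(\cB)\Big|\le C_{\cB}\,m^{d-2}.
\]
\end{corollary}

For the unit ball and $a=0$ the count changes only when $m^2$ is an integer. It therefore has jumps of order $m^{d-2}$, and the corollary is sharp.

\begin{remark}[Outline of the proof]
Put $L=m\eta$. We cover the dilated surface by tangent slabs of width $L$ and thickness $L^2/m$. In each slab the surface is a quadric to the required accuracy, and rescaling the slab turns $\Z^d$ into a skewed lattice. The method for quadratic forms then gives a bound that loses a small power of $m$. The loss matters only where a local exponential sum is very large. There the Hessian of $h$ must be nearly proportional to the restriction of an integer quadratic form to the tangent space (Lemma~\ref{lem:rational}). Forms with small coefficients occur only at well-separated frequencies, by a determinant bound (Lemma~\ref{lem:minor}). Forms with large coefficients can match the Hessian only on a small part of the surface (Lemma~\ref{lem:rare}).
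\end{remark}

\subsection{Calibration inequality}

Under Assumption~\ref{as:loss}, the average excess loss of $g_\Gamma$ has expectation at least $2\Delta\lambda_n(\Gamma\triangle\Gamma_\star)$. The next result is therefore the grid counterpart of Proposition 2 in \citet{KO}.

\begin{theorem}[Calibration on the grid]\label{thm:calib}
Under Assumption~\ref{as:dim}, for all $h_1,h_2\in\cC(\beta,r)$,
\begin{align}
\lambda(\Gamma_{h_1}\triangle\Gamma_{h_2})&\le C\big\{\lambda_n(\Gamma_{h_1}\triangle\Gamma_{h_2})+n^{-2/d}\big\},\label{eq:cal1}\\
\lambda_n(\Gamma_{h_1}\triangle\Gamma_{h_2})&\le C\big\{\|h_1-h_2\|_\infty+n^{-2/d}\big\},\label{eq:cal2}
\end{align}
where $C$ depends only on $d$, $\beta$ and $r$.
\end{theorem}

\subsection{Convergence rate}

\begin{theorem}[Convergence rate]\label{thm:upper}
Suppose that Assumptions~\ref{as:loss}--\ref{as:dim} hold. Let $\cN$ consist of the regions $\Gamma_h$ with $h$ in a maximal $m^{-2}$-separated subset of $\cC(\beta,r)$ for the supremum norm. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the estimator \eqref{eq:erm} satisfies
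\[
\lambda(\widehat\Gamma_n\triangle\Gamma_\star)\le C\Big\{n^{-2/d}+\frac{\log(1/\delta)}{n}\Big\}.
\]
The constant depends only on $d,\beta,r,\kappa,\tau$ and $\Delta$.
\end{theorem}

The matching lower bound is elementary and holds in every dimension.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $\beta>2$ and $r\ge2d$. For all distributions $\Fin,\Fout$ and all large $m$,
\[
\inf_{\widehat\Gamma_n}\ \sup_{h_\star\in\cC(\beta,r)}\E\,\lambda(\widehat\Gamma_n\triangle\Gamma_{h_\star})\gtrsim n^{-2/d}+n^{-\beta/(\beta+d-1)} .
\]
\end{theorem}

For $r\ge2d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:rate}.

\begin{remark}
The second term in Theorem~\ref{thm:lower} is of larger order than the first exactly when $(d-2)(\beta-2)<2$. Hence the rate $n^{-2/d}$ requires $d\ge2+2/(\beta-2)$. The dependence on $\beta$ in Assumption~\ref{as:dim} is thus optimal up to a constant factor.
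\end{remark}

\begin{remark}
Theorem~\ref{thm:calib} can be applied to the output of any segmentation method, such as a neural network. Suppose that the method mislabels a fraction $\varepsilon$ of the grid points. Choose $h\in\cC(\beta,r)$ whose labels agree best with that output. Then $\lambda_n(\Gamma_h\triangle\Gamma_\star)\le2\varepsilon$. Under Assumptions~\ref{as:region} and~\ref{as:dim}, this gives $\lambda(\Gamma_h\triangle\Gamma_\star)\lesssim\varepsilon+n^{-2/d}$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

In high dimensions, a fixed grid determines a curved boundary with more than two derivatives to within the square of the grid spacing, and the hinge-type loss attains this accuracy. The worst case is already realized by rational paraboloids. In the same way, no smooth convex body with positive curvature has a lattice point error of larger order than the ball.

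Several questions remain. The first is the smallest dimension in which Theorem~\ref{thm:main} holds for $\beta=3$; the results for ellipsoids suggest that $d=5$ may suffice. The second is the extension to intersections of several curved pieces. Finally, our estimator searches a large net with fixed loss parameters. We have not addressed efficient computation or data-driven calibration.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:grid}}

\begin{proof}
Let $N_\Gamma:=n\lambda_n(\Gamma\triangle\Gamma_\star)$ and $Z_\Gamma:=\sum_i(\ell_{g_\Gamma}-\ell_{g_{\Gamma_\star}})(Y_i,X_i)$. Only the $N_\Gamma$ points of the symmetric difference contribute. Each of their terms equals $\pm2\{\kappa\ind(Y_i>\xi)-\tau\ind(Y_i\le\xi)\}$ and has mean at least $2\Delta$. With $c:=2\Delta/(\kappa+\tau)^2$, Hoeffding's lemma gives $\E\exp\{c(\Delta N_\Gamma-Z_\Gamma)\}\le1$. So with probability at least $1-\delta$,
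\[
\Delta N_\Gamma\le Z_\Gamma+c^{-1}\log(|\cN|/\delta)\qquad\text{for all }\Gamma\in\cN .
\]
It remains to note that $Z_{\widehat\Gamma_n}\le Z_\Gamma\le2(\kappa+\tau)N_\Gamma$ for every $\Gamma\in\cN$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\beta=2+\theta\le3$ and that $m$ is large. Put $L:=m\eta=m^{\theta/\beta}$. We will use
\begin{equation}\label{eq:numerics}
\eta^\beta=m^{-2},\qquad \eta^\theta=L^{-2},\qquad L\le m^{1/3},\qquad \theta(k-2)\ge197,\qquad L^k\ge m^{66}.
\end{equation}

\subsubsection{Reduction to an exponential sum}

Extend $h$ to $\R^k$ with H\"older norm $O(1)$. Let $\tilde h$ be its convolution, at scale $\eta$, with a smooth compactly supported kernel that reproduces quadratic polynomials. Then
\begin{equation}\label{eq:mollify}
|\tilde h-h|\lesssim m^{-2},\qquad \|\nabla^2\tilde h-\nabla^2h\|\lesssim\eta^\theta,\qquad |\partial^a\tilde h|\lesssim_a\eta^{\beta-|a|}\quad(|a|\ge3).
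\end{equation}
Write
\[
f(z'):=m\tilde h(z'/m),\qquad \alpha_x:=\nabla\tilde h(x),\qquad Q_x:=\nabla^2\tilde h(x).
\]
Choose cubes $I\subset I_1\subset\Omega$, each a fixed small enlargement of the previous one, so that on $\Omega$
\[
\|Q_x^{-1}\|\le2r,\qquad |\alpha_x|+\|Q_x\|\lesssim1,\qquad \|Q_x-Q_{x_1}\|\lesssim|x-x_1|^\theta .
\]
On every subcube of a small fixed side, $x\mapsto\alpha_x$ is injective with Jacobian bounded below. Hence the image of Lebesgue measure on $\Omega$ under $x\mapsto\alpha_x$ has bounded density and bounded support. It follows that its image under $x\mapsto j\alpha_x\bmod\Z^k$ has bounded density, uniformly over integers $j\ne0$. We refer to these facts as the \emph{density bound}.

\begin{lemma}\label{lem:exp}
Let $\phi$ be as in Theorem~\ref{thm:main}, but supported in $I_1$. Let $\zeta$ be smooth and supported in $\{1/4\le|s|\le1\}$. For $1/m\le T\le1$,
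\[
\cE:=\sum_{j\in\Z}\zeta\Big(\frac{j}{Tm}\Big)\sum_{z'\in\Z^k}\phi(z'/m)\,e(jf(z'))
\qquad\text{satisfies}\qquad|\cE|\lesssim T^2m^k .
\]
The constant depends on $\zeta$ only through bounds for its derivatives, and is unchanged if a constant is added to $f$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Lemma~\ref{lem:exp}]
Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$, and let
\[
\psi_m(y):=-\sum_{j\ne0}\chi(j/m)\frac{e(jy)}{2\pi ij}.
\]
This is the convolution of $\psi$ with the Schwartz kernel $m\check\chi(m\,\cdot)$, which reproduces affine functions. Since $|mh(z'/m)-f(z')|\lesssim1/m$, we obtain
\begin{equation}\label{eq:smooth-error}
\big|\psi(mh(z'/m))-\psi_m(f(z'))\big|\lesssim m^{-1}+\{1+m\dist(f(z'),\Z)\}^{-2}.
\end{equation}
With $\zeta_0(s):=\chi(s)-\chi(2s)$, we have $\chi(j/m)=\sum_T\zeta_0(j/(Tm))$ for $j\ne0$, where $T$ runs over the powers of two in $[1/m,1]$. Lemma~\ref{lem:exp} with $\zeta(s)=\zeta_0(s)/s$ gives
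\[
\Big|\sum_{z'}\phi(z'/m)\psi_m(f(z'))\Big|\lesssim\sum_T\frac{T^2m^k}{Tm}\lesssim m^{k-1}.
\]

To sum the error \eqref{eq:smooth-error}, take $\chi_1\in C_c^\infty(-1/2,1/2)$ with $\check\chi_1\ge\ind_{[-1,1]}$. A multiple of the autocorrelation of a narrow bump will do. By Poisson summation,
\[
\ind\{\dist(y,\Z)\le1/m\}\le m^{-1}\sum_j\chi_1(j/m)e(jy).
\]
Apply Lemma~\ref{lem:exp} to $f-y_0$, with $\zeta(s)=\zeta_0(s)\chi_1(Ts)$ and a fixed smooth weight that dominates $\ind_I$. Including the term $j=0$, we find that
\[
\big|\{z'\in mI\cap\Z^k:\dist(f(z')-y_0,\Z)\le1/m\}\big|\lesssim m^{k-1}
\]
uniformly in $y_0\in\R$. Hence the sum of \eqref{eq:smooth-error} over $z'\in mI\cap\Z^k$ is $O(m^{k-1})=O(m^{d-2})$.
\end{proof}

The rest of this subsection proves Lemma~\ref{lem:exp}.

\subsubsection{Lattices attached to tangent slabs}

We use the transference theorem in the following form \citep{Ba}. If $\Lambda\subset\R^d$ is a lattice and every nonzero vector of $\Lambda^*$ has length at least $H$, then $\Lambda$ contains $d$ linearly independent vectors of length at most $d/H$.

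For $x\in\Omega$ and $a_1,a_2>0$, define
\[
\Lambda_x(a_1,a_2):=\big\{\big(z'/a_1,\ (z_d-\alpha_x\cdot z')/a_2\big):z\in\Z^d\big\}.
\]

\begin{lemma}\label{lem:dual}
If $0<H\le a_1$, the set of $x\in\Omega$ for which $\Lambda_x(a_1,a_2)^*$ has a nonzero vector of length less than $H$ has measure $\lesssim(H/a_2)(H/a_1)^k$.
\end{lemma}

\begin{proof}
The dual vectors are $(a_1(l+j\alpha_x),a_2j)$ with $(l,j)\in\Z^k\times\Z$. A nonzero one of length less than $H$ has $0<|j|<H/a_2$ and $\dist(j\alpha_x,\Z^k)<H/a_1$. Apply the density bound for each $j$.
\end{proof}

Let $\Lambda_x:=\Lambda_x(L,L^2/m)=P_x\Z^d$, where
\[
P_xz:=\big(z'/L,\ mL^{-2}(z_d-\alpha_x\cdot z')\big).
\]
Its covolume is $v:=mL^{-k-2}$. Put $\varrho:=L^{-24/25}$, and let $G$ be the set of $x\in\Omega$ for which all nonzero vectors of $\Lambda_x^*$ have length at least $1/\varrho$. By Lemma~\ref{lem:dual} and \eqref{eq:numerics},
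\begin{equation}\label{eq:bad}
\lambda(\Omega\setminus G)\lesssim mL^{-k/25}\le m^{-3/2}.
\end{equation}
For $x\in G$, transference shows that $\Lambda_x$ has a fundamental domain within distance $d^2\varrho$ of the origin. So for every set $K\subset\R^d$,
\begin{equation}\label{eq:count}
v\,|\Lambda_x\cap K|\le\lambda\{u:\dist(u,K)\le d^2\varrho\}.
\end{equation}

For $x\in G$ and $t\in\R$, let $M_t:=tL^2\diag(Q_x,0)\in\R^{d\times d}$ and
\[
W_x(t):=v\,\big|\{(u,y)\in\Lambda_x\times\Lambda_x^*:\ |u|\le\tfrac12,\ |y-M_tu|\le\tfrac12\}\big| .
\]
Each $u$ has at most one partner $y$, so $W_x\lesssim1$ by \eqref{eq:count}. The points $(u,y-M_tu)$ form a lattice in $\R^{2d}$. Taking differences shows that a set of diameter $1/2$ contains at most $W_x(t)/v$ of its points. Therefore
\begin{equation}\label{eq:cover}
\text{a set of diameter $O(1)$ contains $O(W_x(t)/v)$ of the points $(u,y-M_tu)$.}
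\end{equation}

\begin{lemma}\label{lem:weyl}
Let $x\in G$.
\begin{itemize}
\item[(a)] If $\Phi$ is smooth, supported in a fixed ball, and has derivatives of each order $O(1)$, then uniformly in $u_0,p\in\R^d$,
\[
\Big|\sum_{u\in u_0+\Lambda_x}\Phi(u)\,e\big(\tfrac12u^\top M_tu+p\cdot u\big)\Big|\lesssim v^{-1}W_x(t)^{1/2}.
\]
\item[(b)] $W_x(t)W_x(t_1)\lesssim W_x(t-t_1)$ for all $t,t_1$.
\item[(c)] $W_x(t)\lesssim\big(|t|^{-1}L^{-2}+|t|L^{2/25}\big)^k$ for $t\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The square of the left side is at most
\[
\sum_{u\in\Lambda_x}\Big|\sum_{u_1\in u_0+\Lambda_x}\Phi(u_1+u)\overline{\Phi(u_1)}\,e(u_1\cdot M_tu)\Big|
\lesssim v^{-1}\sum_{\substack{u\in\Lambda_x\\ |u|\lesssim1}}\ \sum_{y\in\Lambda_x^*}(1+|y-M_tu|)^{-2d},
\]
by Poisson summation. Split the range of $y-M_tu$ into unit cubes and use \eqref{eq:cover}.

(b) Let $U$ and $U_1$ be the sets of vectors $u$ counted by $W_x(t)$ and $W_x(t_1)$. The sum of $|U\cap(U_1+p)|$ over the $O(1/v)$ points $p\in\Lambda_x$ with $|p|\le1$ equals $|U||U_1|$. So one of these intersections has $\gtrsim W_x(t)W_x(t_1)/v$ elements. A difference $u$ of two of its elements has $|u|\le1$, and both $M_tu$ and $M_{t_1}u$ are within distance $1$ of $\Lambda_x^*$. Hence $\dist(M_{t-t_1}u,\Lambda_x^*)\le2$, and \eqref{eq:cover} applies.

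(c) The vector $M_tu$ depends only on $u'$. Cover the range of $u'$ by $O((1+|t|L^2\varrho)^k)$ cubes, on each of which $M_tu$ varies by at most $1/(2\varrho)$. In each cube only one $y\in\Lambda_x^*$ can occur. It confines $u'$ to a ball of radius $O(|t|^{-1}L^{-2})$. By \eqref{eq:count},
\[
W_x(t)\lesssim(1+|t|L^2\varrho)^k(|t|^{-1}L^{-2}+\varrho)^k\lesssim(|t|^{-1}L^{-2}+|t|L^2\varrho^2)^k .\qedhere
\]
\end{proof}

\subsubsection{Integer quadratic forms}

Let $E$ be a symmetric $d\times d$ matrix. In the coordinates $(z',z_d-\alpha_x\cdot z')$, the quadratic form $z^\top Ez$ has a matrix
\[
\begin{pmatrix}B_x(E)&b_x(E)\\ b_x(E)^\top&\mu(E)\end{pmatrix},\qquad \mu(E)=E_{dd}.
\]
Thus $B_x(E)$ is the restriction of the form to the tangent space at $x$. Define the \emph{height}
\[
\hgt_x(E):=|b_x(E)|+|\mu(E)|^{1/2}.
\]
If $D=\alpha_{x_1}-\alpha_x$, then, omitting $E$ from the notation,
\begin{equation}\label{eq:move}
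b_{x_1}=b_x+\mu D,\qquad B_{x_1}=B_x+b_xD^\top+Db_x^\top+\mu DD^\top .
\end{equation}

\begin{lemma}\label{lem:rational}
There is a constant $C_1\ge1$ with the following property. Suppose that $x\in G$ and $W_x(t)\ge w$, where $L^{-9/10}\le w\le1$. Put $\Sigma:=C_1/w$. Then there are an integer $1\le q\le\Sigma$ and a symmetric integer matrix $E$ such that every minor of $E/q$ lies in $q^{-1}\Z$ and
\[
\|B_x(E)-qtQ_x\|\le\Sigma L^{-2},\qquad \hgt_x(E)\le2\Sigma/\eta .
\]
\end{lemma}

\begin{proof}
Let $(u_1,y_1)$ and $(u_2,y_2)$ be pairs counted by $W_x(t)$. Since $M_t$ is symmetric,
\[
u_1\cdot y_2-u_2\cdot y_1=u_1\cdot(y_2-M_tu_2)-u_2\cdot(y_1-M_tu_1).
\]
The left side is an integer and the right side has modulus at most $1/2$, so both vanish. The counted pairs therefore span an isotropic subspace for the standard symplectic form on $\R^{2d}$. Its dimension is at most $d$. The first components span $\R^d$, because otherwise \eqref{eq:count} would give $w\lesssim\varrho$, which is false for large $m$. Hence the subspace is the graph of a symmetric matrix $A$.

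The lattice $\Lambda':=\{u\in\Lambda_x:Au\in\Lambda_x^*\}$ has full rank. Let $q$ be its index in $\Lambda_x$. All counted vectors $u$ lie in $\Lambda'\cap K$, where
\[
K:=\{u:|u|\le\tfrac12,\ |(A-M_t)u|\le\tfrac12\}.
\]
The convex set $K$ contains $0$ and $d$ independent vectors of $\Lambda'$, so $dK$ contains a fundamental domain of $\Lambda'$. Thus $qv\,|\Lambda'\cap K|\le\lambda((d+1)K)$, and
\[
w\lesssim\frac{\lambda(K)}q\lesssim\frac1{q(1+\|A-M_t\|)} .
\]
For a suitable $C_1$ this says that $q(1+\|A-M_t\|)\le\Sigma$.

Put $A_0:=P_x^\top AP_x$. The subgroup $\{z\in\Z^d:A_0z\in\Z^d\}=P_x^{-1}\Lambda'$ has index $q$ in $\Z^d$, so $E:=qA_0$ is an integer matrix. By the Smith normal form, $A_0=U\diag(p_i/q_i)V$ with $U,V$ unimodular and the fractions reduced. The index is then $q=\prod_iq_i$. The Cauchy--Binet formula shows that all minors of $A_0$ lie in $q^{-1}\Z$.

Finally, $\|qA-qM_t\|\le\Sigma$ and the definition of $P_x$ give
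\[
\|B_x(E)-qtQ_x\|\le\Sigma L^{-2},\qquad |b_x(E)|\le\Sigma mL^{-3},\qquad|\mu(E)|\le\Sigma m^2L^{-4}.
\]
The height bound follows because $m/L=1/\eta$.
\end{proof}

\begin{lemma}\label{lem:minor}
Let $x\in\Omega$, $R\ge1$ and $0<|s|\le1$. Let $E$ be a real symmetric matrix with $\hgt_x(E)\le R$ and $\|B_x(E)-sQ_x\|\le|s|/(4r)$. Then $E$ has a nonzero $k\times k$ minor, and all its $k\times k$ minors are $O(R^2|s|^{k-2})$.
\end{lemma}

\begin{proof}
The block $B_x(E)$ is invertible, so $E$ has rank at least $k$. The entries of this block are $O(|s|)$. Consider a term in the expansion of a $k\times k$ minor of the block matrix. Apart from entries of $B_x(E)$, it contains either the single factor $\mu(E)$ or at most two entries of $b_x(E)$. So it is $O(R^2|s|^{k-2})$. The change of coordinates is bounded, and Cauchy--Binet transfers the bound to $E$.
\end{proof}

The next lemma shows that forms of large height are rare. For $\Sigma\ge1$, let $\cX_\Sigma$ be the set of $(x,t)\in\Omega\times[-1,1]$ for which there are an integer $1\le q\le\Sigma$ and a symmetric integer matrix $E$ with
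\[
\|B_x(E)-qtQ_x\|\le\Sigma L^{-2},\qquad \Sigma^{4/\theta}\le\hgt_x(E)\le2\Sigma/\eta .
\]

\begin{lemma}\label{lem:rare}
Uniformly in $\Sigma\ge1$, we have $\lambda(\cX_\Sigma)\lesssim\Sigma^{-1}L^{-2}$.
\end{lemma}

\begin{proof}
Fix $R=2^i\Sigma^{4/\theta}\le2\Sigma/\eta$ with an integer $i\ge0$. Call a triple $(x,s,E)$ \emph{admissible} if $x\in\Omega$, $|s|\le\Sigma$, $E$ is a symmetric integer matrix, and
\[
\|B_x(E)-sQ_x\|\le\Sigma L^{-2},\qquad R\le\hgt_x(E)<2R .
\]
Put $\rho:=R^{-\theta/2}$ and $\varepsilon:=\rho^{1/3}$. Then
\begin{equation}\label{eq:precision}
\Sigma\le R^{\theta/4},\qquad \Sigma L^{-2}=\Sigma\eta^\theta\le2\Sigma^2R^{-\theta}\le2\rho .
\end{equation}

\emph{Step 1: the frequencies at a fixed point.} Let $(x,s,E)$ and $(x,s_1,E_1)$ be admissible, with $8r\Sigma L^{-2}\le|s-s_1|\le1$. Lemma~\ref{lem:minor}, applied to the integer matrix $E-E_1$, gives $1\lesssim R^2|s-s_1|^{k-2}$. So for a small constant $c$, the admissible values of $s$ in any interval of length $cR^{-2/(k-2)}$ form a set of diameter $O(\Sigma L^{-2})$. Summing over these intervals and over $q\le\Sigma$, we see that for fixed $x$ the corresponding values $t=s/q$ have measure
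\begin{equation}\label{eq:t-measure}
\lesssim\Sigma^3R^{2/(k-2)}L^{-2}\le RL^{-2}.
\end{equation}

It now suffices to prove that the points $x$ occurring in admissible triples have measure $O(R^{-15})$. Indeed, multiplying by \eqref{eq:t-measure} and summing over $i$ then gives the lemma. In proving this we may assume that $R$ is large.

\emph{Step 2: nearby points have the same matrix.} Let $H$ be a large constant, to be chosen below. Discard the points $x$ for which the dual of $\Lambda_x(\varepsilon^{-1/2},\varepsilon^{1/2}/R)$ has a nonzero vector shorter than $H$. By Lemma~\ref{lem:dual}, they have measure
\[
\lesssim R\,\varepsilon^{(k-1)/2}=R^{1-\theta(k-1)/12}\le R^{-15}.
\]
Cover $\Omega$ by $O((R/\varepsilon)^k)$ cubes of side $\varepsilon/R$, and $[-\Sigma,\Sigma]$ by $O(\Sigma/\rho)$ intervals of length $\rho$. Let $(x,s,E)$ and $(x_1,s_1,E_1)$ be admissible triples in the same cube and the same interval, with $x$ not discarded. By \eqref{eq:precision} and the H\"older continuity of $Q$,
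\begin{equation}\label{eq:close}
\|B_x(E)-B_{x_1}(E_1)\|\lesssim\rho+\Sigma R^{-\theta}\lesssim\rho .
\end{equation}
The vector $D:=\alpha_{x_1}-\alpha_x$ is $O(\varepsilon/R)$. Use \eqref{eq:move} to move $E_1$ from $x_1$ to $x$. This gives
\[
B_x(E-E_1)=O(\varepsilon),\qquad b_x(E-E_1)=O(R),\qquad\mu(E-E_1)=O(R^2).
\]
Hence, in the coordinates $(\varepsilon^{1/2}z',\,R\varepsilon^{-1/2}(z_d-\alpha_x\cdot z'))$, the bilinear form of $E-E_1$ has norm at most a constant $C$ that does not depend on $H$. By transference, there are $d$ independent integer vectors of length at most $d/H$ in these coordinates. On any two of them the form takes an integer value of modulus at most $Cd^2/H^2$. Choose $H$ so that this is less than $1$. Then the form vanishes, and $E_1=E$.

\emph{Step 3: one matrix matches only a small part of the cube.} Write $b=b_x(E)$ and $\mu=\mu(E)$. Since $E_1=E$, \eqref{eq:close} and \eqref{eq:move} give
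\[
\big\|(b+\tfrac12\mu D)D^\top+D(b+\tfrac12\mu D)^\top\big\|\lesssim\rho .
\]
For any vector $p$ one has $\|pD^\top+Dp^\top\|\ge|p||D|$. Therefore $|D|\,|b+\tfrac12\mu D|\lesssim\rho$.

If $\mu=0$, this gives $|D|\lesssim\rho/R$. Otherwise put $D_0:=-2b/\mu$, so that $|\mu||D||D-D_0|\lesssim\rho$. Let $\sigma$ be the smaller of $|D|$ and $|D-D_0|$. The larger is at least $\sigma$ and at least $|b|/|\mu|$. Hence $|\mu|\sigma^2\lesssim\rho$ and $|b|\sigma\lesssim\rho$. As $|b|+|\mu|^{1/2}\ge R$, it follows that $\sigma\lesssim\rho^{1/2}/R$.

In both cases $\alpha_{x_1}$ lies in one of at most two balls of radius $O(\rho^{1/2}/R)$, which are determined by $x$ and $E$. Fix one triple $(x,s,E)$ for each cube and interval that contain an admissible triple with $x$ not discarded. By the density bound, the remaining points of admissible triples have total measure
\[
\lesssim\frac\Sigma\rho\Big(\frac R\varepsilon\Big)^k\Big(\frac{\rho^{1/2}}R\Big)^k\le R\,\rho^{k/6}=R^{1-\theta k/12}\le R^{-15}.\qedhere
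\]
\end{proof}

\subsubsection{Large values}

\begin{lemma}\label{lem:three}
Suppose that $x\in G$, $|t|\le1$ and $W_x(t)\ge w$, where $L^{-9/10}\le w\le1$. Then, for suitable constants $C,c>0$, at least one of the following holds:
\[
\textup{(i)}\ \ |t|\le Cw^{-1/k}L^{-2};\qquad
\textup{(ii)}\ \ |t|\ge cw^{1/20};\qquad
\textup{(iii)}\ \ (x,t)\in\cX_{C_1/w}.
\]
\end{lemma}

\begin{proof}
Suppose that (i) and (iii) fail. Lemma~\ref{lem:weyl}(c) gives $|t|\gtrsim w^{1/k}L^{-2/25}$, so $|t|\ge L^{-1}$. Take $\Sigma$, $q$ and $E$ from Lemma~\ref{lem:rational}. Since $\Sigma L^{-2}\lesssim L^{-11/10}$, we have $\Sigma L^{-2}\le|t|/(4r)$. Since (iii) fails, $\hgt_x(E/q)\le\hgt_x(E)<\Sigma^{4/\theta}$. Apply Lemma~\ref{lem:minor} to $E/q$, whose nonzero minors have modulus at least $1/q$. We obtain
\[
\Sigma^{-1}\le q^{-1}\lesssim\Sigma^{8/\theta}|t|^{k-2}.
\]
Thus $|t|\gtrsim w^{9/(\theta(k-2))}\ge w^{1/20}$, by \eqref{eq:numerics}.
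\end{proof}

\begin{lemma}\label{lem:integral}
For $L^{-1/10}\le T\le1$,
\[
\int_G\int_{T/4\le|t|\le T}W_x(t)^{1/2}\,\d t\,\d x\lesssim T^2L^{-2}.
\]
\end{lemma}

\begin{proof}
Let $V(w)$ be the measure of $\{(x,t)\in G\times[-1,1]:W_x(t)\ge w\}$. We first show that
\begin{equation}\label{eq:large}
V(w)\lesssim w^{-1/4}L^{-2}\qquad(0<w\le1).
\end{equation}
By Lemma~\ref{lem:weyl}(b), there is $c_1\in(0,1]$ such that $W_x(t)\ge w$ and $W_x(t_1)\ge w$ imply $W_x(t-t_1)\ge c_1w^2$.

Suppose that $w\le L^{-2/5}$. Cut $[-1,1]$ into intervals of length $cw^{2/k}L^{-2/25}$, with $c$ small. By Lemma~\ref{lem:weyl}(c), two such points $t,t_1$ in one interval satisfy $|t-t_1|\lesssim w^{-2/k}L^{-2}$. Hence
\[
V(w)\lesssim w^{-4/k}L^{2/25}L^{-2}\le w^{-4/k-1/5}L^{-2}\le w^{-1/4}L^{-2}.
\]

Suppose that $w>L^{-2/5}$. Then $w_1:=c_1w^2\ge L^{-9/10}$. Cut $[-1,1]$ into intervals of length $cw^{1/10}$, with $c$ small. For a given $x$, fix one point $t_1$ with $W_x(t_1)\ge w$ in each interval that has one. For every other such point $t$ in that interval, apply Lemma~\ref{lem:three} to $t-t_1$ at level $w_1$. Alternative (ii) is excluded by the length of the interval, so (i) or (iii) holds. Integrating over $x$ and using Lemma~\ref{lem:rare},
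\[
V(w)\lesssim w^{-1/10}\big\{w^{-2/k}L^{-2}+\lambda(\cX_{C_1/w_1})\big\}\lesssim w^{-1/4}L^{-2}.
\]
This proves \eqref{eq:large}.

Summing \eqref{eq:large} over dyadic levels, the part of the integral where $W_x(t)<T^8$ is
\[
\lesssim(T^8)^{1/2-1/4}L^{-2}=T^2L^{-2}.
\]
Since $W_x\lesssim1$, it remains to bound the measure of the part where $W_x(t)\ge T^8$. If $T$ exceeds a fixed positive constant, \eqref{eq:large} suffices. For smaller $T$, apply Lemma~\ref{lem:three} with $w=T^8\ge L^{-4/5}$. Alternative (i) fails because $|t|\ge L^{-1/10}/4$. Alternative (ii) fails because $|t|\le T<cT^{2/5}$. So this part lies in $\cX_{C_1/T^8}$, which has measure $O(T^8L^{-2})$ by Lemma~\ref{lem:rare}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:exp}}

\begin{proof}
Fix a smooth $\omega\ge0$ on $\R^k$, supported in the unit ball, with $\int\omega=1$.

\emph{The case $T<L^{-1/10}$.} Let $L_1:=L^{1/20}$ and $1\le|j|\le Tm$. Write
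\[
\sum_{z'}\phi(z'/m)e(jf(z'))=\Big(\frac m{L_1}\Big)^k\int_\Omega\sum_{z'}\omega\Big(\frac{z'-mx}{L_1}\Big)\phi(z'/m)\,e(jf(z'))\,\d x .
\]
Consider $j\{f(z')-f(mx)-\alpha_x\cdot(z'-mx)\}$ as a function of $(z'-mx)/L_1$ on the unit ball. Its derivatives of each order are bounded, by \eqref{eq:mollify} and $|j|L_1^2\le m$. The same holds for $\phi(z'/m)$. Poisson summation therefore bounds the inner sum by a constant times
\[
L_1^k\sum_{l\in\Z^k}(1+L_1|j\alpha_x-l|)^{-2k}.
\]
By the density bound, the integral of this expression over $\Omega$ is $O(1)$. Summing over $j$ and using \eqref{eq:numerics},
\[
|\cE|\lesssim Tm\cdot m^kL^{-k/20}\le Tm^{k-2}\le T^2m^k .
\]

\emph{The case $T\ge L^{-1/10}$.} For $z\in\R^d$, let $F(z):=m(f(z')-z_d)$. Poisson summation in $j$ gives
\[
\cE=Tm\sum_{z\in\Z^d}\phi(z'/m)\,\check\zeta(TF(z)).
\]
The function $\check\zeta$ decays faster than any power, and $TL^2\ge L=m^{\theta/\beta}$. So we may insert the factor $\chi(F(z)/L^2)$ at a total cost $O(1)$. Localizing in $z'$, we obtain
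\[
\cE=\eta^{-k}\int_\Omega\cE_x\,\d x+O(1),\qquad
\cE_x:=Tm\sum_{z\in\Z^d}\omega\Big(\frac{z'-mx}L\Big)\phi(z'/m)\,\chi\Big(\frac{F(z)}{L^2}\Big)\check\zeta(TF(z)).
\]
For every $x$ we have $|\cE_x|\lesssim TmL^k$. By \eqref{eq:bad}, the points $x\notin G$ contribute $O(Tm^{k-1/2})$ to $\cE$, which is $O(T^2m^k)$.

For $x\in G$, substitute $u=P_x\big(z-(mx,f(mx))\big)$, which runs over a translate of $\Lambda_x$. Taylor expansion gives
\[
F(z)=\tfrac12L^2\,u'^\top Q_xu'-L^2u_d+S_x(u').
\]
By \eqref{eq:mollify} and $m^2\eta^\beta=1$, the remainder $S_x$ and its derivatives of each order are bounded on the unit ball. Hence, for $|t|\le1$,
\[
\Phi(u):=\omega(u')\,\phi(x+\eta u')\,\chi\big(\tfrac12u'^\top Q_xu'-u_d+L^{-2}S_x(u')\big)\,e(tS_x(u'))
\]
satisfies the hypothesis of Lemma~\ref{lem:weyl}(a), uniformly in $x$ and $t$. Since $T\check\zeta(TF)=\int\zeta(t/T)e(tF)\,\d t$, that lemma yields
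\[
|\cE_x|\lesssim mv^{-1}\int_{T/4\le|t|\le T}W_x(t)^{1/2}\,\d t .
\]
Finally, $\eta^{-k}mv^{-1}=m^kL^2$. By Lemma~\ref{lem:integral}, the points $x\in G$ contribute $O(T^2m^k)$.

Only derivatives of $f$ entered these bounds, so they are unaffected by adding a constant to $f$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}

\begin{proof}
We may assume that $a\in[0,1)^d$. Take a fixed finite smooth partition of unity on a neighborhood of $\cB$, with small supports, and translate both the body and the partition by $a/m$. All bounds below are uniform under this translation, so we keep the same notation. It suffices to show that each member $\varphi$ of the partition satisfies
\[
\sum_{z\in\Z^d\cap m\cB}\varphi(z/m)=m^d\int_{\cB}\varphi+O(m^{d-2}).
\]
If the support of $\varphi$ misses the boundary, this follows from the midpoint rule.

Otherwise, after permuting and reflecting the coordinates, $\varphi$ is supported in the interior of a box over a cube $I\subset\R^k$, and in that box $\cB=\{x_d\le h(x')\}$ with $h$ as in Theorem~\ref{thm:main}. Euler--Maclaurin summation in $z_d$ gives, for $x=z'/m\in I$,
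\[
\sum_{z_d\le mh(x)}\varphi(x,z_d/m)=m\int_{-\infty}^{h(x)}\varphi(x,y)\,\d y-\varphi(x,h(x))\,\psi(mh(x))+O(1/m).
\]
We sum this over the $O(m^{d-1})$ values of $z'$. The integral is a compactly supported $C^2$ function of $x$. By the midpoint rule, the first terms therefore add up to $m^d\int_\cB\varphi+O(m^{d-2})$. In the second terms, replace $\varphi(x,h(x))$ by $\phi(x):=\varphi(x,\tilde h(x))$. By \eqref{eq:mollify}, this costs $O(m^{d-3})$ in total, and $\phi$ satisfies the hypothesis of Theorem~\ref{thm:main}. That theorem bounds the resulting sum by $O(m^{d-2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calib}}

\begin{proof}
We may assume that $m$ is large. Let $D:=h_1-h_2$ and
\[
N:=n\lambda_n(\Gamma_{h_1}\triangle\Gamma_{h_2})=\sum_{z'\in\{1,\dots,m\}^k}\big|\lfloor mh_1(z'/m)\rfloor-\lfloor mh_2(z'/m)\rfloor\big| .
\]
Partition $[0,1]^k$ into equal cubes $J$ of side between $\eta$ and $2\eta$. On each of them $D=p_J+O(m^{-2})$ for a quadratic polynomial $p_J$. Let $a_J:=\sup_J|p_J|$. Let $\omega_J$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in the interior of $J$ and equal to $1$ on its middle half. Put
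\[
\phi:=\sum_{J:\,a_J>0}\omega_J\,p_J/a_J .
\]
Then $|\phi|\le1$. Equivalence of norms on quadratic polynomials gives $|\partial^a\phi|\lesssim_a\eta^{-|a|}$. Applying Theorem~\ref{thm:main} to $h_1$ and $h_2$, we get
\[
N\ge m\sum_{z'}\phi(z'/m)D(z'/m)-O(m^{d-2})
=m\sum_{J:\,a_J>0}a_J^{-1}\sum_{z'}(\omega_Jp_J^2)(z'/m)-O(m^{d-2}).
\]
Since $m\eta\to\infty$, comparison with the integral and equivalence of norms show that the last inner sum is $\gtrsim m^k\lambda(J)a_J^2$. Hence
\[
\lambda(\Gamma_{h_1}\triangle\Gamma_{h_2})=\int|D|\le\sum_J\lambda(J)a_J+O(m^{-2})\lesssim N/n+m^{-2},
\]
which is \eqref{eq:cal1}.

For \eqref{eq:cal2}, let $\varepsilon:=\|D\|_\infty$. Extend $h_1$ to a slightly larger cube on which its Hessian still has a bounded inverse. Take a fixed smooth $\phi_0\ge\ind_{[0,1]^k}$ supported in that cube. Theorem~\ref{thm:main}, applied to $h_1\pm\varepsilon$, gives
\[
N\le\sum_{z'}\phi_0(z'/m)\big\{\lfloor mh_1(z'/m)+m\varepsilon\rfloor-\lfloor mh_1(z'/m)-m\varepsilon\rfloor\big\}\lesssim\varepsilon m^d+m^{d-2}.\qedhere
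\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The metric entropy of $\cH^\beta([0,1]^k,r)$ at radius $\varepsilon$ in the supremum norm is $O(\varepsilon^{-k/\beta})$ \citep[Theorem 2.7.1]{VW}. Assumption~\ref{as:dim} implies $2k/\beta\le k-1$, so
\[
\log|\cN|\lesssim m^{2k/\beta}\le m^{d-2}.
\]
By \eqref{eq:cal2}, some $\Gamma\in\cN$ has $\lambda_n(\Gamma\triangle\Gamma_\star)\lesssim m^{-2}$. Proposition~\ref{prop:grid} then gives $\lambda_n(\widehat\Gamma_n\triangle\Gamma_\star)\lesssim m^{-2}+n^{-1}\log(1/\delta)$ with probability at least $1-\delta$. Now apply \eqref{eq:cal1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Two regions that contain the same grid points induce the same law of the data. For one of them, the risk of any estimator is then at least half the volume of their symmetric difference. We exhibit two such pairs. Let
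\[
h_0(x):=\frac{\lceil m/3\rceil}{m}+\frac{|x|^2}{3k},\qquad x\in[0,1]^k .
\]
For $z\in\Z^d$, the number $z_d-mh_0(z'/m)$ is a multiple of $1/(3km)$. So $h_0$ and $h_0+1/(6km^2)$ give the same labels on the grid. Both belong to $\cC(\beta,r)$, which proves the bound $n^{-2/d}$.

The second bound is the classical bump construction. Let $M:=\lceil n^{1/(\beta+k)}\rceil$ and $a:=cM^{-\beta}$, with $c$ small. Averaging over $s\in[0,1/20]$, we find $s$ such that the layer
\[
\{x:h_0(x')+s<x_d\le h_0(x')+s+a\}
\]
contains at most $20an\le M^k/2$ grid points. Split $[0,1]^k$ into $M^k$ equal cubes. Over the interiors of at least half of them, the layer has no grid point. On each of those cubes, add to $h_0+s$ a rescaled smooth nonnegative bump of height $a$. For small $c$ and large $m$, the new function and $h_0+s$ both lie in $\cC(\beta,r)$. They give the same labels, and their $L_1$ distance is $\gtrsim a\asymp n^{-\beta/(\beta+d-1)}$.
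\end{proof}

\end{document}
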